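# Lyapunov-Nets of Polynomial Size from Polynomially Many Collocation Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaby, Zhang and Ye showed that every Lyapunov-Net minimizing an empirical risk on a suitable grid is a Lyapunov function outside a ball of radius $\delta$. In dimension $d$ their grid has more than $(\log(1/\delta))^d$ points, and the size of the network is not bounded. We show that the network size and the number of collocation points can both be made polynomial in $d$, $\log(1/\delta)$, a stability condition number, and the cost of evaluating the vector field. No compositional structure is needed. The guarantee holds at every state outside the ball, and for every minimizer of the risk with weight decay toward a random initialization. The points are chosen adaptively. We also prove that exponentially many points are necessary if either the adaptivity or the weight decay is removed.

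## I. INTRODUCTION

A Lyapunov function certifies stability of $x'=f(x)$ through an inequality that must hold at every state. A neural network can be trained on that inequality at only finitely many states. A theory of neural Lyapunov functions should therefore say how large the network must be, and how many collocation points force it to be correct everywhere.

Gaby, Zhang and Ye [1] introduced the *Lyapunov-Net*
$$V_\theta(x)=|\phi_\theta(x)-\phi_\theta(0)|+\bar\alpha\|x\|, \tag{1}$$
where $\phi_\theta$ is a deep network. Their Theorem 1 states that, for a large enough network, every minimizer of a hinge risk with margin $\bar\gamma$ on a certain grid is a Lyapunov function outside $B(0;\delta)$. The grid has $(2k)^d$ points, where $k>\ln(\sqrt d/\delta)/\ln(1+c)$ and $c<\min(1,\bar\gamma/M)$. Here $M$ is a Lipschitz constant of $DV_\theta\cdot f$. Neither $M$ nor the network size is estimated.

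We replace this by polynomial bounds. Let $\kappa$ be the condition number in (8), let $S$ be the number of Boolean gates needed to evaluate $f$, and put $P=d\kappa S\log_2(2/\delta)$. Our contributions are the following.

- **Polynomial size.** One architecture of the form (1), of size $P^{O(1)}$, contains a Lyapunov function outside $B(0;\delta)$ for every system with the given constants (Theorem 1(a)).
- **Polynomially many points.** For each such system there are $P^{O(1)}$ collocation points on which *every* minimizer of the risk with weight decay is such a Lyapunov function. They can be found by repeatedly adding an arbitrary violating point (Theorem 1(c)). If $f$ is differentiable at $0$, the excluded ball can be filled in (Corollary 1).
- **Sharp dependence on $\delta$ for the original risk.** Without weight decay, $(d\kappa)^{O(d)}\log(2/\delta)$ fixed points suffice, whatever the value of $S$ (Theorem 1(b)). At least $\frac16 4^d\log_2(1/\delta)$ points are necessary for any architecture that covers the class. The same lower bound holds for any method whose points do not depend on $f$ (Theorem 2).

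These results bound size and number of points. They do not bound the time needed to minimize the risk or to find a violating point.

Section II reviews earlier work. Section III constructs the network and proves the upper bounds, Section IV proves the lower bounds, and Section V concludes.

## II. RELATED WORK

*a) Size of neural Lyapunov functions.* Existence results appear in [1]–[3]. Liu [4] recently obtained strict decrease up to the equilibrium for systems with a stable homogeneous leading part. These results do not bound the size. Grüne [5] proved a polynomial bound under a small-gain condition with subsystems of bounded dimension, and [6] treats separable control Lyapunov functions. Kang and Gong [7] and Kang, Sun and Xu [8] unroll an integrator to obtain polynomial bounds for flows and Zubov functions of compositional systems. We also unroll an integrator. Their error bounds concern function values, whereas we must control the orbital derivative.

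*b) Certification from finitely many points.* Boffi et al. [9] bound the probability of a violation by $\tilde O(m/N)$ for $m$ parameters and $N$ trajectories. Their pointwise conclusion outside $B(0;\delta)$ uses on the order of $m\delta^{-2d}$ trajectories. Siegelmann, Paganini and Mallada [10] verify a recurrence condition with a number of trajectories that is logarithmic in $1/\delta$ and exponential in $d$. Theorem 1(b) is a counterpart of that bound for the Lyapunov inequality.

Adding violating points to the training set is standard [11], [12], and [12] notes that the loop can take unreasonably or infinitely many rounds. Cutting-plane bounds are known for linearly parameterized candidates [13], [14]. We know of no earlier polynomial bound for minimizers of the nonconvex risk of a deep Lyapunov network.

*c) Borrowed techniques.* Our converse Lyapunov function is a variant of Yoshizawa's [15]. Coverings by $d+1$ shifted grids go back to work on Kolmogorov's superposition theorem [16], and a smooth interpolation of circuits with $d+1$ terms appears in [17]. Averaging away badly rounded bits is a device from [18].

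Weight decay toward a random initialization is used in [19]. Sums of many nonconvex terms have a small duality gap [20], a fact applied to multi-branch networks in [21]. The stability of randomly perturbed minimizers underlies [22], [23]. Counting constraints through the growth of an optimal value is the argument used for convex problems in [24].

## III. PROPOSED METHOD

Let $\Omega=[-1,1]^d$, $\delta\in(0,1)$ and $\Omega_\delta=\Omega\setminus B(0;\delta)$, where $B(x;r)$ is the open ball of the Euclidean norm $\|\cdot\|$. The letter $C$ denotes absolute constants that may change from line to line. The absolute constants $C_1,\dots,C_4$ are fixed, each large in terms of the preceding ones.

**Definition 1** ([1]). A continuous positive definite function $V:\Omega\to\mathbb R$, differentiable away from $0$, is a *$\delta$-accurate Lyapunov function* of $f$ if $DV\cdot f<0$ on $\Omega_\delta$.

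### A. The network and its properties

A *RePU network* is an acyclic graph in which each node applies an affine map, possibly followed by $\sigma(t)=\max(t,0)^2$. Its *size* is the number of nodes and edges. Since $t^2=\sigma(t)+\sigma(-t)$, such networks compute products exactly. They also compute
$$s(t)=2\sigma(t)-4\sigma(t-\tfrac12)+2\sigma(t-1).$$
This nondecreasing $C^1$ function equals $0$ for $t\le0$ and $1$ for $t\ge1$. It satisfies $s'\le2$ and $|s''|\le4$ a.e.

The construction uses numbers $\bar\alpha\in(0,1]$ and $\Lambda\ge1$, a power of two $h$ with $12d^2h\Lambda\le1$, and integers $q,Q,J$. Their values are fixed in Section III-C.

**Cells.** Let $\mathcal D$ be the set of powers of two in $[\delta/2,2\sqrt d]$. For $r\in\mathcal D$ put
$$\psi_r(x)=s\Big(\frac{4\|x/r\|^2-1}{3}\Big)-s\Big(\frac{\|x/r\|^2-1}{3}\Big).$$
For $j\in\{0,\dots,d\}$ and $k\in\mathbb Z$ let $t_{j,k}=(j+k(d+1))h$. For $k\in I:=\{k\in\mathbb Z:|k|\le3/h\}$ put
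$$\omega_{j,k}(t)=s\Big(\frac{3(t-t_{j,k})}h-2\Big)-s\Big(\frac{3(t-t_{j,k+1})}h\Big).$$
This function equals $1$ on $[t_{j,k}+h,t_{j,k+1}]$ and has support $[t_{j,k}+2h/3,\,t_{j,k+1}+h/3]$. For fixed $j$ these supports are disjoint.

Let $\omega_j(y)=\prod_{i=1}^d\sum_{k\in I}\omega_{j,k}(y_i)$. A *cell* is a tuple $\nu=(r,j,k_1,\dots,k_d)$ with all $k_i\in I$. We associate with it
$$\chi_\nu(x)=\psi_r(x)\prod_{i=1}^d\omega_{j,k_i}(x_i/r)\prod_{l<j}\big(1-\omega_l(x/r)\big),\qquad c_\nu=r(t_{j,k_1},\dots,t_{j,k_d}).$$

**Lemma 1.** *The functions $\chi_\nu$ are nonnegative and have the following properties.*

1. *Those with a given $r$ sum to $\psi_r$, and $\sum_r\psi_r=1$ near $\Omega_\delta$. Each point lies in at most $6d$ of their supports.*
2. *On $\operatorname{supp}\chi_\nu$ we have $r/2\le\|x\|\le2r$ and $\|x-c_\nu\|_1\le3d^2hr$.*
3. *$\|D\chi_\nu\|\le Cd^2/(hr)$, and $D\chi_\nu$ is $Cd^4/(hr)^2$-Lipschitz.*

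*Proof.* The function $\psi_r\ge0$ is supported in $r/2\le\|x\|\le2r$. The sum over $r$ telescopes to $1$ when $\min\mathcal D\le\|x\|\le\max\mathcal D$, and $\min\mathcal D<\delta$, $\max\mathcal D>\sqrt d$.

The intervals $(t_{j,k},t_{j,k}+h)$ are pairwise disjoint. Hence the $d$ coordinates of $y\in[-2,2]^d$ meet these intervals for at most $d$ values of $j$. For a remaining value, $\omega_j(y)=1$. Therefore
$$\sum_j\omega_j\prod_{l<j}(1-\omega_l)=1-\prod_j(1-\omega_j)=1\quad\text{on }[-2,2]^d.$$
A point lies in the support of at most one cell for each $(r,j)$, and at most three values of $r$ occur. This proves 1.

Item 2 follows from $|(x-c_\nu)_i|\le(d+2)hr$. For item 3, $\chi_\nu$ is a product of at most $d+2$ factors with values in $[0,1]$, counting the product over $i$ as one factor. Each factor has a gradient that is bounded by $Cd/(hr)$ and is $Cd^2/(hr)^2$-Lipschitz. ∎

**Core.** The *label* of $\nu$ is a bit string $z_1,\dots,z_{q_0}$ of fixed length that lists $\log_2r,j,k_1,\dots,k_d$ in binary. For $q>q_0+d$, the *core* computes
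$$z_i=\sigma\Big(1-\sum_{l<i}w_{il}z_l\Big),\qquad q_0<i\le q.$$
It has $n\le q^2$ weights $w\in[0,1]^n$, and all $z_i$ lie in $[0,1]$. Its last $d+1$ values form the output $u^w(\nu)=(u_0,\dots,u_d)$. With binary weights each node is a NOR gate. The core can therefore simulate any Boolean circuit with $d+1$ outputs, once $q-q_0$ exceeds a constant multiple of its number of gates plus $d$.

The output determines an affine function on each cell, and we glue these together:
$$p_\nu(x;u)=\frac r4+2\Lambda ru_0+\Lambda\sum_{i=1}^d(2u_i-1)(x-c_\nu)_i,\qquad G_w(x)=\sum_\nu\chi_\nu(x)\,p_\nu(x;u^w(\nu)).$$

**Branches.** For $a\in[0,1]^n$ define $w^l(a)\in[0,1]^n$ by $w^l(a)_i=s(Qa_i-l+1)$. A branch $v_a$ and the full network are
$$v_a(x)=\frac1Q\sum_{l=1}^QG_{w^l(a)}(x)+\bar\alpha\|x\|,\qquad V_\theta=\frac1J\sum_{j=1}^Jv_{\theta_j}. \tag{2}$$
The trainable parameter is $\theta=(\theta_1,\dots,\theta_J)\in\Theta:=[0,1]^m$, with $m=nJ$. If $a$ is binary, then $v_a=G_a+\bar\alpha\|\cdot\|$.

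**Lemma 2.** *The function $V_\theta$ has the form (1), where $\phi_\theta$ is a RePU network with weights in $[-1,1]$ and size at most $(JQqd\Lambda h^{-1}\log_2(2/\delta))^C$. Moreover, there is $H=Cd^5\Lambda/h^2\ge\Lambda$ such that, for all $a,a'\in[0,1]^n$ and $x,y\ne0$,*
$$\|Dv_a(x)\|\le H,\qquad \|Dv_a(x)-Dv_a(y)\|\le H\frac{\|x-y\|}{\|x\|}, \tag{3}$$
$$\|Dv_a(x)-Dv_{a'}(x)\|\le2H\big(\|a-a'\|_1+2n/Q\big). \tag{4}$$

*Proof.* On $\operatorname{supp}\chi_\nu$, Lemma 1 gives $0\le p_\nu\le3\Lambda r$. Thus $\phi_\theta:=V_\theta-\bar\alpha\|\cdot\|$ is nonnegative and vanishes at $0$, which gives (1).

There are exponentially many cells, but $G_w$ needs only one copy of the core for each pair $(r,j)$. Indeed,
$$\tilde\omega_{j,k}(t)=s\Big(\frac{3(t-t_{j,k})}h-1\Big)-s\Big(\frac{3(t-t_{j,k+1})}h-1\Big)$$
equals $1$ on $\operatorname{supp}\omega_{j,k}$ and $0$ on $\operatorname{supp}\omega_{j,k'}$ for $k'\neq k$. So on $\operatorname{supp}\chi_\nu$, any function $e(k_i)$ equals $\sum_{k\in I}e(k)\tilde\omega_{j,k}(x_i/r)$. We compute the label and $c_\nu$ in this way, run the core, form $p_\nu$, and multiply by $\psi_r(x)\omega_j(x/r)\prod_{l<j}(1-\omega_l(x/r))$. The result is exactly the sum over all cells with this $(r,j)$.

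Each trainable parameter is the bias of a node without inputs. The fixed weights have magnitude at most $(d\Lambda Q/(h\delta))^C$, and repeated doubling brings them into $[-1,1]$ at logarithmic cost. The size bound follows.

Since $\|Dp_\nu\|\le\sqrt d\Lambda$, Lemma 1 gives
$$\|DG_w\|\le Cd^3\Lambda/h,\qquad \|D^2G_w(x)\|\le Cd^5\Lambda/(h^2\|x\|)\quad\text{a.e.}$$
The second bound controls $DG_w(x)-DG_w(y)$ when $\|x-y\|\le\|x\|/2$, and the first does so otherwise. Together with $\big\|\frac{x}{\|x\|}-\frac y{\|y\|}\big\|\le2\|x-y\|/\|x\|$, this proves (3).

If $w^l(a)_i\ne w^l(a')_i$, then $(l-1,l)$ meets the interval between $Qa_i$ and $Qa_i'$. This happens for at most $Q|a_i-a_i'|+2$ values of $l$. Hence at most $Q\|a-a'\|_1+2n$ of the $Q$ terms in (2) differ, which proves (4). ∎

### B. Training of the network

For a finite set $X\subset\Omega_\delta$ we use the risk of [1, Theorem 1],
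$$\hat\ell_X(\theta)=\frac1{|X|}\sum_{x\in X}\big(DV_\theta(x)\cdot f(x)+\bar\gamma\|x\|\big)_+, \tag{5}$$
with $\hat\ell_\emptyset=0$. Given an initialization $\xi\in\Theta$ and $\mu>0$, the *regularized risk* is
$$\hat\ell_X(\theta)+\mu\|\theta-\xi\|^2. \tag{6}$$
Both are continuous on $\Theta$, so minimizers exist. The aim of training is the inequality
$$DV_\theta(x)\cdot f(x)\le-\tfrac12\bar\gamma\|x\|\quad\text{for all }x\in\Omega_\delta, \tag{7}$$
which makes $V_\theta$ a $\delta$-accurate Lyapunov function.

**Selection rule.** Start with $X=\emptyset$. While some minimizer of (6) violates (7) at some point $x$, add $x$ to $X$. The minimizer and the point may be chosen arbitrarily.

### C. Approximation and certification theory

**Assumption 1.** The field $f$ is $L_f$-Lipschitz on $\Omega$ and vanishes at $0$.

**Assumption 2.** There are $\alpha,\beta,\gamma>0$ and a $\beta$-Lipschitz function $V^*$ on $\Omega$ with $V^*(0)=0$, $V^*(x)\ge\alpha\|x\|$, and $DV^*(x)\cdot f(x)\le-\gamma\|x\|$ a.e.

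These are the assumptions of [1], with $V^*\in C^1$ weakened to Lipschitz continuity and $\beta$ enlarged to a Lipschitz constant. Some weakening is needed, because $V^*(0)=0$ and $V^*\ge\alpha\|x\|$ rule out differentiability at $0$.

Replacing $f$ by $f/L_f$ and $V^*$ by $V^*/\beta$, we assume from now on that $L_f=\beta=1$. Then $\alpha,\gamma\le1$. Define
$$\kappa=(2/\alpha)^{1/\gamma}\ \ge\ \max(2/\alpha,1/\gamma),\qquad b=\lceil C_2\log_2(d\kappa/\delta)\rceil. \tag{8}$$
Before normalization, $\kappa=(2\beta/\alpha)^{\beta L_f/\gamma}$.

For $S\ge1$, let $\mathcal F=\mathcal F(d,\alpha,\gamma,\delta,S)$ be the class of normalized fields that satisfy both assumptions and have *evaluation cost* at most $S$. This means that a Boolean circuit with $S$ gates of fan-in two, given $x\in\Omega\cap2^{-b}\mathbb Z^d$, returns each component of $f(x)$ within $2^{-b}$.

Every field has a finite cost, by table lookup. For a ReLU or tanh network of size $W$ with weights in $[-1,1]$, fixed-point arithmetic gives $S\le(Wdb)^C$. The same holds for polynomial fields with at most $W$ monomials, degree at most $W$, and coefficients in $[-1,1]$. Thus
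$$P=d\kappa S\log_2(2/\delta)$$
is polynomial in $d$ and $\log(1/\delta)$ for such fields whenever $1/\gamma$ is bounded and $W,1/\alpha$ are polynomial in $d$.

We now set
$$\bar\alpha=\bar\gamma=\frac\gamma{16},\qquad\Lambda=17\sqrt d\,\kappa^6,\qquad\rho=\frac{\gamma}{C_1\sqrt d\,\Lambda},\qquad q=\lceil P^{C_3}\rceil,$$
and let $h$ be the largest power of two not exceeding $\gamma\rho/(C_1d^8\Lambda)$. Then $1/\rho$, $1/h$ and $H$ are at most $(d\kappa)^C$, and they do not depend on $\delta$ or $S$.

The function $V^*$ may be hard to compute, so we first replace it. The cube $\Omega$ need not be invariant. We therefore extend $f$ to the $1$-Lipschitz field $F=f\circ\Pi$, where $\Pi$ is the projection onto $\Omega$. Let $O=\{x:\|x\|_\infty<1+\gamma/8\}$.

**Lemma 3.** *For $f\in\mathcal F$ there is a $\Lambda$-Lipschitz function $U$ on $\mathbb R^d$ with $U(0)=0$ and*
$$U(x)\ge\|x\|\ \text{ on }O,\qquad DU(x)\cdot F(x)\le-\tfrac\gamma4\|x\|\ \text{ a.e. on }O.$$
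*For each integer $K\in[\kappa^4,2^b]$, a circuit with $K(S+(db)^C)$ gates evaluates $U$ at all $x\in2^{-b}\mathbb Z^d$ with $\|x\|\le8\sqrt d$, with error at most $(d\kappa)^C(\|x\|/K+K2^{-b})$. Here $C$ does not depend on $C_2$.*

*Proof.* On $\Omega'=(1+\gamma/4)\Omega$ let $\tilde V(x)=(1+\gamma/4)V^*(y)$, where $y=x/(1+\gamma/4)$. Then $\alpha\|x\|\le\tilde V(x)\le\|x\|$. Since $\|F(x)-f(y)\|\le\gamma\|y\|/4$,
$$D\tilde V(x)\cdot F(x)\le-\tfrac{3\gamma}4\|y\|\le-\tfrac\gamma2\|x\|\quad\text{a.e.}$$
By mollification and continuity of $F$, this inequality integrates along every trajectory of $F$ in the interior of $\Omega'$. As long as the trajectory $x(\cdot)$ from $x$ stays there,
$$\|x(t)\|\le\alpha^{-1}e^{-\gamma t/2}\|x\|. \tag{9}$$

Let $\zeta$ equal $1$ on $O$, equal $0$ outside $\Omega'$, and interpolate linearly in $\|x\|_\infty$. It is $8/\gamma$-Lipschitz. For a path $y(\cdot)$ put $A_t(y)=\|y(t)\|\inf_{t'\le t}\zeta(y(t'))$, and define
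$$U(x)=\sup_{t\ge0}e^{\gamma t/4}A_t(x(\cdot)).$$
By (9), the term at time $t$ is at most $\alpha^{-1}e^{-\gamma t/4}$ times the term at time $0$. So the supremum may be restricted to $t\le T:=4\ln\kappa$. Note that $e^{\gamma T/4}=2/\alpha\le\kappa$.

For $x\in O$, the term $t=0$ gives $U(x)\ge\|x\|$. Shifting time gives $U(x(t))\le e^{-\gamma t/4}U(x)$ while the trajectory stays in $O$. The derivative bound follows wherever $U$ is differentiable.

If $\inf_{t'\le t}\zeta(y(t'))>0$, then $\|y(t)\|\le2\sqrt d$. For two paths, either both infima vanish or this applies to one of them. Hence
$$|A_t(y)-A_t(\tilde y)|\le(1+16\sqrt d/\gamma)\sup_{t'\le t}\|y(t')-\tilde y(t')\|. \tag{10}$$
By Gronwall's inequality the flow is $\kappa^4$-Lipschitz up to time $T$. Thus $U$ is $\Lambda$-Lipschitz.

To evaluate $U$, take $K$ Euler steps of length $T/K\le1$, using the circuit for $f$ and rounding to $2^{-b}\mathbb Z^d$. On $[0,T]$ the exact trajectory has norm and speed at most $\kappa^4\|x\|$. Each step therefore adds an error of at most $(T/K)^2\kappa^4\|x\|+Cd2^{-b}$, and later steps amplify it by at most $\kappa^4$. So the piecewise constant Euler path is uniformly within $(d\kappa)^C(\|x\|/K+K2^{-b})$ of $x(\cdot)$.

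Return the maximum of $e^{\gamma t/4}A_t$ for this path over the grid times, computed to accuracy $2^{-b}$. The factor $e^{\gamma t/4}$ changes by at most $\kappa T/K$ in one step, so (10) gives the error bound. Each step uses one evaluation of $f$ and $O(d)$ arithmetic operations on numbers with $O(b)$ bits. ∎

The next lemma passes from approximate values of $U$ to the derivative inequality for a mixture of branches.

**Lemma 4.** *For every $f\in\mathcal F$ there is a probability distribution $\pi$ on $\{0,1\}^n$ such that*
$$\mathbb E_{a\sim\pi}\,Dv_a(x)\cdot f(x)\le-2\bar\gamma\|x\|\quad\text{for all }x\in\Omega_\delta.$$

*Proof.* Let $z$ be uniform on $[-1,1]^d$, and let $z^{i,\pm}$ be $z$ with its $i$th coordinate replaced by $\pm1$. Put $W_r(x)=\mathbb E\,U(x+\rho rz)$. Then $|W_r-U|\le\Lambda\rho r\sqrt d$ and
$$\partial_iW_r(x)=\mathbb E\,\frac{U(x+\rho rz^{i,+})-U(x+\rho rz^{i,-})}{2\rho r}.$$
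In particular $DW_r$ is $\sqrt d\Lambda/(\rho r)$-Lipschitz. For $x\in\Omega$ we have $x+\rho rz\in O$. Lemma 3, the Lipschitz bound on $F$, and $\mathbb E\|x+\rho rz\|\ge\|x\|$ give
$$DW_r(x)\cdot f(x)\le-\tfrac\gamma4\|x\|+\Lambda\rho r\sqrt d. \tag{11}$$

Consider a cell $\nu$ whose support meets $\Omega$, and define
$$u_0(z)=\frac{U(c_\nu+\rho rz)-r/4}{2\Lambda r},\qquad u_i(z)=\frac12+\frac{U(c_\nu+\rho rz^{i,+})-U(c_\nu+\rho rz^{i,-})}{4\Lambda\rho r}.$$
For $i\geq1$ we have $u_i\in[0,1]$, because $U$ is $\Lambda$-Lipschitz. The point $c_\nu+\rho rz$ is within $r/(4\Lambda)$ of a point of $\Omega\cap\operatorname{supp}\chi_\nu$, where $r/2\le U\le2\Lambda r$. So $u_0\in[0,1]$ as well. By construction, $p_\nu(\cdot;\mathbb Eu(z))$ is the first-order Taylor polynomial of $W_r$ at $c_\nu$.

All arguments of $U$ here have norm at most $3r$, and $r\ge\delta/2$. Round them to the grid, apply Lemma 3 with $K$ of the order of a large fixed power of $d\kappa$, and then take $C_2$ large. Each of the $2d+1$ values of $U$ is then obtained within $h^2\rho r$. With a rounded copy of $z$ hard-wired, a circuit of size $P^C$ thus maps the label of any such cell to numbers $\hat u_i\in[0,1]\cap2^{-b}\mathbb Z$ with $|\hat u_i-u_i(z)|\le h^2$.

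Hard-wire also an independent threshold $\vartheta$, uniform on $(0,1]\cap2^{-b}\mathbb Z$, and output the bits $\mathbf 1[\hat u_i\ge\vartheta]$. For $C_3$ large, the core simulates this circuit with some binary weights $a$. Let $\pi$ be the law of $a$. Then $\bar u(\nu):=\mathbb E_\pi u^a(\nu)$ is within $h^2$ of $\mathbb Eu(z)$ in each coordinate.

Write $p_\nu(\cdot;\bar u(\nu))=W_r+e_\nu$. Taylor's theorem and Lemma 1 give, on $\operatorname{supp}\chi_\nu$,
$$|e_\nu|\le Cd^5\Lambda h^2r/\rho,\qquad\|De_\nu\|\le Cd^3\Lambda h/\rho.$$
Since $p_\nu$ is affine in $u$, we have $\mathbb E_\pi G_a=\sum_r\psi_rW_r+\sum_\nu\chi_\nu e_\nu$ near $\Omega$. On $\Omega_\delta$ we have $\sum_rD\psi_r=0$, so
$$\mathbb E_\pi DG_a=\sum_r\psi_rDW_r+\sum_r(W_r-U)D\psi_r+\sum_\nu D(\chi_\nu e_\nu).$$
By $\|D\psi_r\|\le C/r$ and Lemma 1, the last two sums have norms at most $C\sqrt d\Lambda\rho$ and $Cd^8\Lambda h/\rho$. Both bounds are at most $C\gamma/C_1$. Now use (11), $\|f(x)\|\le\|x\|$, and $r\le2\|x\|$ on $\operatorname{supp}\psi_r$:
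$$\mathbb E_\pi Dv_a(x)\cdot f(x)\le\Big(-\frac\gamma4+\frac{C\gamma}{C_1}+\bar\alpha\Big)\|x\|.$$
This $C$ does not depend on $C_1$. For $C_1\ge16C$ the right side is at most $-2\bar\gamma\|x\|$. ∎

The remaining parameters are
$$\eta=\frac{\bar\gamma}{8H},\quad Q=\Big\lceil\frac{2n}\eta\Big\rceil,\quad N=\Big\lceil\frac{16n^3}{\eta^2}\Big\rceil,\quad\varepsilon=\frac{\eta^2}{48n^2},\quad\tau=\frac\varepsilon{2n},\quad J=\lceil P^{C_4}\rceil.$$
We write
$$g_\theta(x)=\frac{DV_\theta(x)\cdot f(x)}{\|x\|}+\bar\gamma,\qquad R(\theta)=\frac1J\sum_{j=1}^J\|\theta_j-\xi_j\|^2\in[0,n].$$
Thus $\hat\ell_X(\theta)=0$ means $g_\theta\le0$ on $X$, and (7) means $g_\theta\le\bar\gamma/2$ on $\Omega_\delta$.

We use Hoeffding's inequality [25] in the following form. The mean of $J$ independent variables, each in an interval of length $L$, exceeds its expectation by more than $u$ with probability at most $\exp(-2Ju^2/L^2)$.

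**Lemma 5.** *There is a set $X_0\subset\Omega_\delta$ of at most $(d\kappa)^{Cd}\log_2(2/\delta)$ points such that the following hold for all $f\in\mathcal F$ and $\xi\in\Theta$.*

1. *For all $\theta$, $\max_{\Omega_\delta}g_\theta\le\max_{X_0}g_\theta+\bar\gamma/2$.*
2. *Let $X=X_0$, or let $X\subset\Omega_\delta$ have at most $N$ points. Let $\tilde\theta\in\Theta$ be random with independent blocks $\tilde\theta_j$. Then some $\theta\in\Theta$ satisfies $R(\theta)\le\mathbb ER(\tilde\theta)+\varepsilon/2$ and $g_\theta\le\mathbb Eg_{\tilde\theta}+\tau\bar\gamma$ on $X$.*

*Proof.* For each $r\in\mathcal D$ take a maximal $\eta r/2$-separated subset of $\{x\in\Omega_\delta:r/2\le\|x\|\le r\}$. By comparing volumes, it has at most $(1+4/\eta)^d$ points. Let $X_0$ be the union of these sets. Its cardinality is as claimed, since $|\mathcal D|\le\log_2(8\sqrt d/\delta)$.

Each $y\in\Omega_\delta$ has some $x\in X_0$ with $\|x-y\|\le\eta\|x\|$. Then $\big\|\frac{f(x)}{\|x\|}-\frac{f(y)}{\|y\|}\big\|\le2\eta$. By (3), $|g_\theta(x)-g_\theta(y)|\le3H\eta\le\bar\gamma/2$, which proves 1.

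For 2, $R(\tilde\theta)$ and $g_{\tilde\theta}(x)$ are means of $J$ independent variables in intervals of lengths $n$ and $2H$. Each of the $|X|+1$ inequalities fails for $\theta=\tilde\theta$ with probability at most $\exp(-2J\tau^2\eta^2)$. Both $\ln(|X|+1)$ and $1/(\tau\eta)$ are at most $P^C$. So for $C_4$ large, all the inequalities hold with positive probability. ∎

The risk is not convex in $\theta$. The random initialization supplies a substitute for strong convexity. Let $\mathcal C$ be the set of functions on $[0,1]^n$ of the form
$$c(a)=\sum_{i=1}^NDv_a(x_i)\cdot y_i,\qquad x_i\in\Omega_\delta,\quad y_i\in\mathbb R^d,\quad\sum_i\|y_i\|\le n/\bar\gamma.$$
This set does not depend on $f$. For $c\in\mathcal C$ put
$$L_c(\theta)=R(\theta)+\frac1J\sum_jc(\theta_j),\qquad\Delta_c(\theta)=L_c(\theta)-\min_\Theta L_c.$$

**Lemma 6.** *Let $\xi$ be uniform on $\Theta$. With probability at least $1-e^{-P}$, for all $c\in\mathcal C$ and $\theta,\theta'\in\Theta$,*
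$$\frac1J\|\theta-\theta'\|_1\le\frac\eta2+\frac{4n^2}\eta\big(\Delta_c(\theta)+\Delta_c(\theta')\big). \tag{12}$$

*Proof.* Let $t=\eta/(8n)$, and let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^n$. For $z\in\mathbb R^n$ define
$$\Phi(z)=\max_{a\in[0,1]^n}\{2z\cdot a-\|a\|^2-c(a)\},\qquad\Gamma_c(z)=\frac1{2t}\sum_{i=1}^n\big[\Phi(z+t\mathbf e_i)-2\Phi(z)+\Phi(z-t\mathbf e_i)\big].$$
Let $\operatorname{gap}(a;z)=\Phi(z)-2z\cdot a+\|a\|^2+c(a)$. The minimization of $L_c$ separates over the blocks, so $\Delta_c(\theta)=\frac1J\sum_j\operatorname{gap}(\theta_j;\xi_j)$.

For any $a,a'$,
$$\Phi(z+t\mathbf e_i)\ge\Phi(z)-\operatorname{gap}(a;z)+2ta_i,\qquad\Phi(z-t\mathbf e_i)\ge\Phi(z)-\operatorname{gap}(a';z)-2ta_i'.$$
Add these inequalities, exchanging $a$ and $a'$ if $a_i<a_i'$, and sum over $i$. This gives
$$\|a-a'\|_1\le\Gamma_c(z)+\frac n{2t}\big(\operatorname{gap}(a;z)+\operatorname{gap}(a';z)\big).$$
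It therefore suffices to show that $\frac1J\sum_j\Gamma_c(\xi_j)\le\eta/2$ for all $c\in\mathcal C$.

Fix all coordinates of $z$ except $z_i$, and let $\varphi(z_i)=\Phi(z+t\mathbf e_i)-\Phi(z)$. Since $a_i\in[0,1]$, we have $0\le\varphi\le2t$. The $i$th bracket in $\Gamma_c$ is $\varphi(z_i)-\varphi(z_i-t)$, which is nonnegative because $\Phi$ is convex. Its integral over $z_i\in[0,1]$ is
$$\int_{1-t}^1\varphi-\int_{-t}^0\varphi\le2t^2.$$
Hence $0\le\Gamma_c\le n$ and $\mathbb E\Gamma_c(\xi_j)\le nt=\eta/8$. For a fixed $c$, the mean over $j$ exceeds $3\eta/8$ with probability at most $\exp(-J\eta^2/(8n^2))$.

Next, $|\Gamma_c-\Gamma_{c'}|\le(2n/t)\|c-c'\|_\infty$. By (3),
$$\|c-c'\|_\infty\le\frac{Hn}{\bar\gamma\delta}\max_i\|x_i-x_i'\|+HN\max_i\|y_i-y_i'\|.$$
The data $(x_i,y_i)_i$ range over a subset of $\mathbb R^{2dN}$ of diameter at most $P^C$. So there is a subset of $\mathcal C$ with at most $(P/\delta)^{CdN}\le\exp(P^C)$ elements whose functions $\Gamma_c$ approximate all the others uniformly within $\eta/8$. A union bound over this subset finishes the proof when $C_4$ is large. ∎

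**Theorem 1.** *The Lyapunov-Net (2) depends only on $(d,\alpha,\gamma,\delta,S)$ and has size at most $P^C$. It has the following properties.*

*(a) For every $f\in\mathcal F$, some $\theta^*\in\Theta$ satisfies $DV_{\theta^*}(x)\cdot f(x)\le-\bar\gamma\|x\|$ on $\Omega_\delta$. In particular $\min\hat\ell_X=0$ for every $X$.*

*(b) For every $f\in\mathcal F$, every minimizer of $\hat\ell_{X_0}$ satisfies (7). The set $X_0$ does not depend on $f$ or $S$, and $|X_0|\le(d\kappa)^{Cd}\log_2(2/\delta)$.*

*(c) Let $\xi$ be uniform on $\Theta$, and let $\mu_0=\delta\varepsilon\bar\gamma/(nNm)\ge\delta P^{-C}$. With probability at least $1-e^{-P}$, the following holds simultaneously for all $f\in\mathcal F$ and $\mu\in(0,\mu_0]$. Every run of the selection rule stops with*
$$|X|<N\le\big(d\kappa S\log_2(2/\delta)\big)^C.$$
*For this $X$, every minimizer of the regularized risk (6) satisfies (7), and so gives a $\delta$-accurate Lyapunov function of $f$.*

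*Proof.* The size bound follows from Lemma 2 and the choice of parameters.

(a) Draw all blocks independently from the distribution $\pi$ of Lemma 4, so that $\mathbb Eg_{\tilde\theta}\le-\bar\gamma$. Lemma 5(2) gives $\theta^*$ with $g_{\theta^*}\le-\bar\gamma/2$ on $X_0$. By Lemma 5(1), $g_{\theta^*}\le0$ on $\Omega_\delta$.

(b) By (a), every minimizer has $g_\theta\le0$ on $X_0$. Lemma 5(1) gives (7).

(c) Fix $\xi$ for which (12) holds. For finite $X\subset\Omega_\delta$ let
$$R_X=\min\{R(\theta):g_\theta\le0\text{ on }X\}\in[0,n].$$
The minimum exists by (a) and compactness. Let $X=\{x_i\}$ have at most $N$ points, let $\theta$ minimize (6), and suppose that $g_\theta(x)>\bar\gamma/2$ at some $x\in\Omega_\delta$. We claim that
$$R_{X\cup\{x\}}>R_X+\frac{\eta^2}{16n^2}. \tag{13}$$

*Step 1: the minimizer is almost feasible.* Comparison with a parameter attaining $R_X$ gives $\hat\ell_X(\theta)+\mu JR(\theta)\le\mu JR_X\le\mu m$. Therefore
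$$R(\theta)\le R_X,\qquad g_\theta(x_i)\le N\mu m/\delta\le\varepsilon\bar\gamma/n. \tag{14}$$

*Step 2: the duality gap is small.* Let $\mathcal K$ be the set of vectors $\big(\mathbb ER(\tilde\theta),(\mathbb Eg_{\tilde\theta}(x_i))_i\big)$, where $\tilde\theta$ has independent, finitely supported blocks. It is a Minkowski average of convex hulls of compact sets, so it is compact and convex. Put
$$r^*=\min\{r:(r,g)\in\mathcal K,\ g\le0\}\ge0.$$
By Lemma 4, $\mathcal K$ contains a point $(r^\pi,g^\pi)$ with $r^\pi\le n$ and all $g^\pi_i\le-\bar\gamma$. This is Slater's condition. Hence there is a multiplier $\lambda\ge0$ with
$$r+\lambda\cdot g\ge r^*\quad\text{for all }(r,g)\in\mathcal K. \tag{15}$$
Substituting $(r^\pi,g^\pi)$ shows that $\|\lambda\|_1\le n/\bar\gamma$.

Mix a point attaining $r^*$ with $(r^\pi,g^\pi)$, giving the latter weight $\tau$. The resulting point of $\mathcal K$ has $r\le r^*+\varepsilon/2$ and all $g_i\le-\tau\bar\gamma$. Lemma 5(2) turns it into a feasible parameter, so
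$$R_X\le r^*+\varepsilon. \tag{16}$$

*Step 3: satisfying the new constraint increases $R_X$.* Let
$$c(a)=\sum_i\lambda_iDv_a(x_i)\cdot f(x_i)/\|x_i\|.$$
Then $c\in\mathcal C$. Up to an additive constant, $L_c(\theta')$ equals $R(\theta')+\sum_i\lambda_ig_{\theta'}(x_i)$. By (15), every $\theta'\in\Theta$ therefore satisfies
$$\Delta_c(\theta')\le R(\theta')+\sum_i\lambda_ig_{\theta'}(x_i)-r^*.$$
Now let $\theta'$ attain $R_{X\cup\{x\}}$. Using (14) and (16), we obtain
$$\Delta_c(\theta)\le2\varepsilon,\qquad\Delta_c(\theta')\le R_{X\cup\{x\}}-R_X+\varepsilon.$$
On the other hand, (4) and $2n/Q\le\eta$ give
$$4H\eta=\frac{\bar\gamma}2<g_\theta(x)-g_{\theta'}(x)\le2H\Big(\frac1J\|\theta-\theta'\|_1+\eta\Big).$$
Thus $\frac1J\|\theta-\theta'\|_1>\eta$, and (12) yields
$$R_{X\cup\{x\}}-R_X+3\varepsilon>\frac{\eta^2}{8n^2}.$$
Since $3\varepsilon=\eta^2/(16n^2)$, this is (13).

If the rule made $N$ additions, (13) would give $R_X>N\eta^2/(16n^2)\ge n$, which is impossible. So it stops earlier. When it stops, no minimizer of (6) violates (7). ∎

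Every field satisfying Assumptions 1 and 2 belongs, after normalization, to $\mathcal F$ for some $S$. Parts (a) and (b) thus give the conclusion of [1, Theorem 1] with no added hypothesis, and with $\log(1/\delta)$ in place of its $d$th power. The value $\bar\gamma=\gamma/16$ is not a restriction, since multiplying $V_\theta$ by a constant rescales the margin.

### D. Application to exact Lyapunov functions

The bounds are polynomial in $\log(1/\delta)$, so $\delta$ may be taken exponentially small. This leaves room to join the trained network to the Lyapunov function of the linearization.

**Corollary 1.** *Let $f$ satisfy the normalized assumptions and be differentiable at $0$, with $A=Df(0)$. Choose $r_0\in(0,1]$ such that $\|f(x)-Ax\|\le\frac{\alpha\gamma}2\|x\|$ for $\|x\|\le r_0$. Take $\delta=r_0e^{-8H/\bar\gamma}$, so that $\ln(1/\delta)\le\ln(1/r_0)+(d\kappa)^C$. Put*
$$V_0(x)=\int_0^\infty\|e^{tA}x\|\,dt,\qquad\zeta(x)=s\Big(\frac{\ln(\|x\|/\delta)}{\ln(r_0/\delta)}\Big),\qquad\zeta(0)=0.$$
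*For every minimizer $\theta$ in Theorem 1(b) or (c), the function $V=\zeta V_\theta+(1-\zeta)V_0$ is positive definite and satisfies $DV(x)\cdot f(x)\le-\frac{\bar\gamma}4\|x\|$ on all of $\Omega\setminus\{0\}$.*

*Proof.* By Assumption 2, trajectories starting near $0$ satisfy $\|x(t)\|\le\alpha^{-1}e^{-\gamma t}\|x\|$. Linearizing the flow at $0$ gives $\|e^{tA}\|\le\alpha^{-1}e^{-\gamma t}$. So $V_0$ is positive definite, is $C^1$ away from $0$, and has Lipschitz constant at most $1/(\alpha\gamma)\le H$. Since $DV_0(x)\cdot Ax=-\|x\|$, we get $DV_0\cdot f\le-\|x\|/2$ for $0<\|x\|\le r_0$.

Together with (7), this shows that $(\zeta DV_\theta+(1-\zeta)DV_0)\cdot f\le-\bar\gamma\|x\|/2$ on $\Omega\setminus\{0\}$. The remaining term is $(V_\theta-V_0)D\zeta\cdot f$. It is at most $\bar\gamma\|x\|/4$, because $|V_\theta-V_0|\le H\|x\|$ and $\|D\zeta\|\le\bar\gamma/(4H\|x\|)$. ∎

## IV. LOWER BOUNDS

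The training in Theorem 1(c) differs from that of [1] in two ways: it uses weight decay, and its points depend on $f$. Neither change can be omitted, even when $\kappa$ is an absolute constant.

**Theorem 2.** *There are absolute constants $\alpha,\gamma,c_0,C>0$ with the following property. Let $d\ge2$, $\delta\le1/2$ and $S\ge(db)^C$. Then $f_0(x)=-c_0x$ belongs to $\mathcal F$, and for every $X\subset\Omega_\delta$ with*
$$|X|<\tfrac16\,4^d\log_2(1/\delta)$$
*the following hold.*

*(a) Some $f\in\mathcal F$ agrees with $f_0$ on $X$ but has no $\delta$-accurate Lyapunov function in common with $f_0$.*

*(b) Let $\{V_\theta\}$ be any family of functions, differentiable away from $0$, that has property (a) of Theorem 1 for some $\bar\gamma>0$. Then some minimizer of the risk (5) for $f_0$ is not a $\delta$-accurate Lyapunov function of $f_0$.*

*Proof.* Consider the radii $r=4^{-k}$ with $k\ge0$ and $r\ge2\delta$. There are at least $\frac13\log_2(1/\delta)$ of them. In each shell $\{r/2\le\|z\|\le r\}\subset\Omega_\delta$, choose a maximal set of points with mutual distances at least $r/4$. By comparing volumes, it has at least $(1-2^{-d})4^d\ge4^d/2$ points.

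The ball $B_z=B(z;r/8)$ lies in $\{3r/8<\|x\|<9r/8\}$. Hence all these balls are pairwise disjoint, and one of them misses $X$. Fix that ball.

Let $\operatorname{Rot}(\vartheta)$ be the rotation by angle $\vartheta$ in a fixed two-dimensional subspace containing $z$. Define
$$\Psi(x)=z+\operatorname{Rot}\!\Big(\pi\,s\big(1-64\|x-z\|^2/r^2\big)\Big)(x-z),\qquad f(x)=-c_0\,D\Psi(x)^{-1}\Psi(x).$$
The map $\Psi$ preserves $\|x-z\|$, is the identity outside $B_z$, and is inverted by negating the angle. The derivatives of $\Psi$ and $\Psi^{-1}$ are bounded by an absolute constant $C'$ and are $C'/r$-Lipschitz. Also $\|\Psi\|\le9r/8$ on $B_z$. Hence $f$ is $1$-Lipschitz for a small absolute $c_0$, and $f=f_0$ outside $B_z$.

The function $V^*=\|\Psi\|/C'$ is $1$-Lipschitz and satisfies
$$V^*(x)\ge\|x\|/(3C'),\qquad DV^*\cdot f=-c_0V^*.$$
So $f$ satisfies Assumption 2 with $\alpha=1/(3C')$ and $\gamma=c_0\alpha$. So does $f_0$, with $V^*=\|x\|$. Both fields have explicit formulas in arithmetic operations, $s$, sine and cosine. With the constants hard-wired to $O(b)$ bits, they can be evaluated with $(db)^C$ gates. Thus $f,f_0\in\mathcal F$.

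Finally, $\Psi(z)=z$ and $D\Psi(z)=\operatorname{Rot}(\pi)$, so $f(z)=c_0z=-f_0(z)$. No function has a negative derivative at $z$ along both fields, which proves (a).

For (b), take $\theta$ with $DV_\theta\cdot f\le-\bar\gamma\|x\|$ on $\Omega_\delta$. Since $f=f_0$ on $X$, this $\theta$ has zero risk for $f_0$. However, $DV_\theta(z)\cdot f_0(z)>0$. ∎

In particular, the factor $\log(2/\delta)$ in Theorem 1(b) is optimal. For fixed $\kappa$, the dependence on $d$ there is optimal up to a factor $O(\log d)$ in the exponent.

## V. CONCLUSIONS

For well-conditioned systems whose vector field is cheap to evaluate, a Lyapunov-Net of polynomial size suffices. Polynomially many collocation points then force every minimizer of the regularized risk to be a $\delta$-accurate Lyapunov function. Without weight decay or without adaptive points, exponentially many points are needed.

The exponents are large and have not been optimized, and the architecture was designed for the proof. The condition number $\kappa$ is exponential in $\beta L_f/\gamma$. We have not determined whether that dependence can be reduced.
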